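\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\tth}{\bm{\theta}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Sklar's theorem with uniqueness for positive discrete distributions on finite supports}
\author{Claude}
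\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A discrete distribution has infinitely many copulas in Sklar's sense. This is commonly taken to rule out an identifiable, margin-free description of its dependence within Sklar's representation. For finite tables of any size and dimension, we construct explicit copula families with as many parameters as the table has degrees of freedom once its margins are fixed. One family contains a copula of every table, and exactly one copula of every table with positive entries. For each $\delta>0$, another family consists of smooth copulas, is identifiable under every choice of margins, and contains a copula of every table with entries at least $\delta$. Outside the $2\times2$ case, no family can give existence and uniqueness for all tables, null entries included. We also attach to every positive table a uniform-margins array that is variation independent of the margins and is the discretisation of one of the table's Sklar copulas. Its estimator is asymptotically normal for a fixed positive table. It has the limit of the classical empirical copula process when a smooth latent copula is observed through categories of probability $o(n^{-1/2})$.
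\end{abstract}

\section{Introduction}\label{sec:intro}

For continuous margins, the formula $F=C(F_1,\ldots,F_d)$ of \citet{Sklar59} is a bijection between joint distributions and pairs (copula, margins). Every distribution has a copula. Any copula may be combined with any margins, and can then be recovered from the result. For discrete margins the last property fails, since $F$ determines $C$ only on a grid that moves with the margins \citep{Genest07,Faugeras17}.

Three responses are available. The first selects a copula by interpolation, usually the multilinear one (\citealp{Genest14}; see also \citealp{Butucea26}). That selection is not margin-free: if the selected copula is combined with other margins, a different copula is in general selected from the result. The second restricts $C$ to a parametric family and checks identifiability \citep{Nasri23}. The usual families are too small to represent a general table. The classical exception is the $2\times2$ table, for which the family of \citet{Plackett65} restores the bijection.

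The third response gives up Sklar's formula. \citet{Geenens20} takes as the copula of a table the uniform-margins array with the same odds ratios, which is its $\mathcal I$-projection. Inference for that array was developed by \citet{Kojadinovic24} and, in any dimension, by \citet{GKM25}; see also \citet{Lin26}. The motivation is that models built on Sklar's representation are held to lose margin-freeness for discrete data (\citealp[Section 1]{GKM25}; \citealp[Example 2.3]{Geenens23}). The cost is that the link with the classical theory is broken. When a continuous vector is discretised ever more finely, the $\mathcal I$-projection need not approach its copula (Example \ref{ex:yule}).

This paper asks whether Sklar's formula has to be given up. Is there, for tables of a given size, a family of copulas large enough to represent every table and small enough to be identifiable whatever the margins? If tables with null entries are included, the answer is no, except for $2\times2$ tables (Theorem \ref{thm:nogo}). Our main result, Theorem \ref{thm:main}, gives two positive answers in every dimension. An explicit family of singular copulas represents every table, and represents every positive table exactly once. A smoothed version is identifiable for \emph{all} parameter values and \emph{all} margins, and represents every table whose entries are at least a prescribed $\delta>0$. To our knowledge, no family with either property was known for general table sizes.

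Theorem \ref{thm:kappa} then gives a discrete copula in the form used by \citet{GKM25}, that is, a bijection from the positive arrays of any Fr\'echet class to the positive arrays with uniform margins. Unlike the $\mathcal I$-projection, it always discretises a Sklar copula of the table. Its empirical version therefore connects the finite-support asymptotics of \citet[Theorem 4.1]{GKM25} with those of \citet{Fermanian04} and \citet{Segers12}.

The building blocks are known. They are one-factor copulas \citep{Krupskii13}, piecewise monotone maps preserving the uniform distribution \citep{Mikusinski92,McNeil21}, and the counting of sign changes in Chebyshev systems \citep{Karlin66}. The step that makes them work in every dimension is Lemma \ref{lem:rational}: for suitably chosen maps, the conditional cell probabilities given the factor form a Chebyshev system, whatever the margins.

Section \ref{sec:arrays} sets the notation and states the obstruction. Section \ref{sec:dvar} gives the constructions, Section \ref{sec:emp} their estimators, and Section \ref{sec:appl} an application to Spearman's $\rho_{\mathrm S}$. Section \ref{sec:ccl} concludes. Proofs are collected in Appendix \ref{app}.

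\section{Sklar copulas of probability arrays}\label{sec:arrays}

Fix $d\ge2$ and integers $r_1,\ldots,r_d\ge2$, and write $[r]=\{1,\ldots,r\}$. Let $\Ps$ be the set of $(r_1\times\cdots\times r_d)$-probability arrays whose univariate margins are positive, and $\Ps_+$ the subset of arrays all of whose entries are positive. We regard $\pp\in\Ps$ as the distribution of a vector $(X_1,\ldots,X_d)$ with $X_\ell\in[r_\ell]$.

A \emph{grid} $g$ is a collection of \emph{cuts}
\[
0=u^{(\ell)}_0<u^{(\ell)}_1<\cdots<u^{(\ell)}_{r_\ell}=1,\qquad \ell\in[d],
\]
and $\Gs$ is the set of grids. Specifying margins amounts to specifying a grid: the grid $g(\pp)$ of $\pp$ has cuts $u_i^{(\ell)}=\P(X_\ell\le i)$. The Fr\'echet class of $g$ is $\Fs(g)=\{\pp\in\Ps:g(\pp)=g\}$, and $\Fs_+(g)=\Fs(g)\cap\Ps_+$. Its dimension is
\[
d_\circ=\prod_{\ell=1}^d r_\ell-1-\sum_{\ell=1}^d(r_\ell-1).
\]
The uniform grid, with cuts $i/r_\ell$, is denoted $g^\circ$. We put $\Gamma=\Fs(g^\circ)$ and $\Gamma_+=\Fs_+(g^\circ)$.

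For a $d$-variate copula $C$, let $C[g]\in\Fs(g)$ be the array of the masses that $C$ gives to the cells of $g$. We call $C$ a \emph{Sklar copula} of $\pp$ if $C[g(\pp)]=\pp$, which is Sklar's formula for $\pp$. The literal analogue of the continuous theorem would be a set of copulas that contains exactly one Sklar copula of each array.

\begin{theorem}\label{thm:nogo}
There exists a set of $d$-variate copulas containing exactly one Sklar copula of every $\pp\in\Ps$ if and only if $d=2$ and $r_1=r_2=2$.
\end{theorem}
\begin{proof} See Appendix \ref{app}. \end{proof}

No regularity of the set is assumed here. The proof, however, rests entirely on arrays with null entries. The next section shows that this is unavoidable.

\section{$d$-variate margin-free copulas}\label{sec:dvar}

\subsection{Folding maps}\label{sec:folds}

For $\bm t=(t_1,\ldots,t_m)$ with $0\le t_1\le\cdots\le t_m\le1$, let
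\[
E(\bm t)=[0,t_1]\cup[t_2,t_3]\cup[t_4,t_5]\cup\cdots,
\]
where the last interval is $[t_m,1]$ if $m$ is even. Take measurable \emph{weights} $\pi_1,\ldots,\pi_m\ge0$ on $[0,1]$ that sum to one. Put $a_k=\sum_{l\le k}\int_0^1\pi_l$ and
\begin{equation}\label{eq:t}
t_k(v)=a_{k-1}+\int_0^v\pi_k\quad(k\text{ odd}),\qquad
t_k(v)=a_{k-1}+\int_v^1\pi_k\quad(k\text{ even}).
\end{equation}
The sets $E(\bm t(v))$ increase with $v$. The part of $E(\bm t(v))$ in $[a_{k-1},a_k]$ has length $\int_0^v\pi_k$, so the whole set has length $v$. Hence the \emph{folding map}
\[
f(w)=\min\{v\in[0,1]:w\in E(\bm t(v))\}
\]
satisfies $\{f\le v\}=E(\bm t(v))$ and preserves the uniform distribution. If the weights are positive, the graph of $f$ is a zigzag with $m$ branches, and $t_k$ is the inverse of the $k$th branch.

We use the following weights. Let $L(x)=1/(1+e^{-x})$, and put $x_k(v)=v$ for odd $k$ and $x_k(v)=1-v$ for even $k$. Given $\sigma\ge0$ and \emph{monic} polynomials $R_1,\ldots,R_{m-1}$ of degree $r-1$, set $\varphi_m=1$ and, for $k<m$,
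\[
\varphi_k(v)=L\{-R_k(x_k(v))/\sigma\}\ \text{ if }\sigma>0,\qquad
\varphi_k(v)=\one\{R_k(x_k(v))<0\}\ \text{ if }\sigma=0 .
\]
The weights are then given by stick-breaking:
\begin{equation}\label{eq:pi}
\pi_k=\varphi_k\prod_{l<k}(1-\varphi_l),\qquad k\in[m].
\end{equation}
We call the resulting map a folding map of \emph{type} $(m,r)$. Its $(m-1)(r-1)$ parameters are the non-leading coefficients of the polynomials. For $m=1$ it is the identity.

\subsection{The copula families}\label{sec:family}

Let $Z$ be uniform on $[0,1]$ and $\varepsilon_1,\ldots,\varepsilon_d$ be standard logistic, all independent. Let $H$ be the distribution function of $Z+\sigma\varepsilon_1$, and put
\[
W_\ell=H(Z+\sigma\varepsilon_\ell),\qquad\ell\in[d].
\]
Each $W_\ell$ is uniform, and $W_\ell=Z$ if $\sigma=0$. Finally, let $m_1=1$ and $m_{\ell+1}=r_1\cdots r_\ell$.

\begin{definition}\label{def:family}
For $\ell\in[d]$, let $f_\ell$ be the folding map of type $(m_\ell,r_\ell)$ with parameter $\tth_\ell$, and write $\tth=(\tth_2,\ldots,\tth_d)$. The copula $C_{\sigma,\tth}$ is the distribution function of
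\[
(U_1,\ldots,U_d)=(f_1(W_1),\ldots,f_d(W_d)).
\]
\end{definition}

The number of parameters is $\sum_\ell(m_\ell-1)(r_\ell-1)=d_\circ$, and they are unconstrained. The constant $\sigma$ selects the family and is not estimated. No margins enter the definition.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $r_1,\ldots,r_d\ge2$.
\begin{itemize}
\item[(a)] For every $\pp\in\Ps$ there is $\tth\in\R^{d_\circ}$ such that $C_{0,\tth}$ is a Sklar copula of $\pp$. If $\pp\in\Ps_+$, this $\tth$ is unique.
\item[(b)] Let $\sigma>0$. Every $C_{\sigma,\tth}$ has a positive $C^\infty$ density on $(0,1)^d$, and
\[
(\tth,g)\longmapsto C_{\sigma,\tth}[g]
\]
is a $C^\infty$-diffeomorphism from $\R^{d_\circ}\times\Gs$ onto an open subset $\Ps_\sigma$ of $\Ps_+$.
\item[(c)] For every $\delta>0$ there is $\sigma_\delta>0$ such that, for $0<\sigma\le\sigma_\delta$, the set $\Ps_\sigma$ contains every array whose entries are all at least $\delta$.
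\end{itemize}
\end{theorem}
\begin{proof} See Appendix \ref{app}. \end{proof}

Parts (b) and (c) give the properties listed at the start of Section \ref{sec:intro}. Every array with entries at least $\delta$ has exactly one Sklar copula in the family. That copula may be combined, through Sklar's formula, with any other margins, however unbalanced. It is then again the only Sklar copula of the new array in the family.

The identifiability in (b) comes from an algebraic fact. Let $\sigma>0$, $z=e^{Z/\sigma}$ and $b(t)=\exp\{H^{-1}(t)/\sigma\}$. The map $b$ is an increasing diffeomorphism from $(0,1)$ onto $(0,\infty)$, and $\P(W_\ell\le t\mid Z)=b(t)/\{b(t)+z\}$. For $0<t_1<\cdots<t_m<1$ we therefore have
\begin{equation}\label{eq:h}
\P(W_\ell\in E(\bm t)\mid Z)=h_{\bm t}(z):=\one\{m\text{ even}\}+\sum_{k=1}^m(-1)^{k+1}\frac{b(t_k)}{b(t_k)+z}.
\end{equation}
Given $\tth$ and $g$, let $\Vs_\ell$ be the linear span of the $m_{\ell+1}$ functions of $z$
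\begin{equation}\label{eq:basis}
\P\big(U_1\le u^{(1)}_{i_1},\ldots,U_\ell\le u^{(\ell)}_{i_\ell}\,\big|\,Z\big),\qquad i_1\in[r_1],\ldots,i_\ell\in[r_\ell],
\end{equation}
and let $\Vs_0$ be the space of constants.

\begin{lemma}\label{lem:rational}
For every $\sigma>0$, $\tth\in\R^{d_\circ}$, $g\in\Gs$ and $0\le\ell\le d$, there is a polynomial $Q_\ell$, positive on $(0,\infty)$, such that $\Vs_\ell=\{P/Q_\ell:\deg P<m_{\ell+1}\}$.
\end{lemma}
\begin{proof} See Appendix \ref{app}. \end{proof}

The margins thus affect $\Vs_\ell$ only through a positive weight. The first $\ell$ variables supply $m_{\ell+1}$ weighted moments of the conditional distribution of the next one. This is just enough to locate the $m_{\ell+1}$ points at which $f_{\ell+1}$ crosses a given level.

\begin{example}
For $2\times2$ tables, take $R_1(x)=x-s$ with $0\le s\le1$. For $\sigma=0$ the copula is $\min\{u,v,\max(s,u+v-1)\}$. It is a Sklar copula of $\pp\in\Ps_+$ exactly when $s=p_{11}$. If $s$ is not strictly between the Fr\'echet bounds of the chosen margins, the resulting table has a null entry and in general does not determine $s$. Taking $\sigma>0$ removes this loss of identifiability. \qed
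\end{example}

\begin{remark}
For $\sigma>0$, identifiability extends to arbitrary margins $F_1,\ldots,F_d$, including count and mixed ones, provided each $F_\ell$ takes at least $r_\ell-1$ values in $(0,1)$. Indeed, the joint distribution then determines $C_{\sigma,\tth}[g]$ for a known grid $g$. \qed
\end{remark}

\begin{remark}\label{rem:limits}
These families depend on the order of the variables and are not canonical. Part (b) gives no bound on the conditioning of the inverse map. Moreover, the families do not contain the independence copula. For $\sigma=0$, $U_2$ is a function of $U_1$. For $\sigma>0$, independence of $U_1$ and $U_2$ would make $\P(U_2\le v\mid Z)-v$ orthogonal to $1/(b+z)$ for all $b>0$, hence zero, although by \eqref{eq:h} it has poles when $0<v<1$. The next construction does preserve independence. \qed
\end{remark}

\subsection{A copula array compatible with Sklar's formula}\label{sec:kappa}

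Fix $\ell$, and list the joint values of the other variables $(X_l)_{l\ne\ell}$ as $j=1,\ldots,M$. An array $\pp\in\Ps_+$ becomes an $(r_\ell\times M)$-matrix $(p_{ij})$. Given polynomials $P_1,\ldots,P_{M-1}$ of degree less than $r_\ell$, put
\begin{equation}\label{eq:psi}
\psi_j=L(P_j)\prod_{l<j}\{1-L(P_l)\}\quad(j<M),\qquad \psi_M=\prod_{l<M}\{1-L(P_l)\}.
\end{equation}
Lemma \ref{lem:logit} in the appendix shows that exactly one choice of polynomials satisfies
\begin{equation}\label{eq:fit}
\int_{u^{(\ell)}_{i-1}}^{u^{(\ell)}_i}\psi_j=p_{ij}\qquad\text{for all }i,j.
\end{equation}
Let $T_\ell\pp$ be the array with entries $\int_{(i-1)/r_\ell}^{i/r_\ell}\psi_j$. In words, $X_\ell$ is replaced by a latent uniform variable, which is then cut into equally likely categories.

\begin{definition}
The \emph{Sklar array} of $\pp\in\Ps_+$ is $\bm\kappa(\pp)=T_d\cdots T_1\pp$. We denote by $K_\pp$ the copula that spreads each entry of $\bm\kappa(\pp)$ uniformly over the corresponding cell of $g^\circ$.
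\end{definition}

Let $\Delta(\pp)=\max_{\ell,i}\P(X_\ell=i)$ be the largest marginal probability of $\pp$.

\begin{theorem}\label{thm:kappa}
The map $\bm\kappa:\Ps_+\to\Gamma_+$ is $C^\infty$, equals the identity on $\Gamma_+$, and has the following properties.
\begin{itemize}
\item[(a)] For every $g\in\Gs$, it is a diffeomorphism from $\Fs_+(g)$ onto $\Gamma_+$. It sends the independence array of $\Fs_+(g)$ to that of $\Gamma_+$.
\item[(b)] For every $\pp\in\Ps_+$, the arrays $\pp$ and $\bm\kappa(\pp)$ have a common Sklar copula.
\item[(c)] Every Sklar copula $C$ of $\pp\in\Ps_+$ satisfies $\|K_\pp-C\|_\infty\le2d\,\Delta(\pp)$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix \ref{app}. \end{proof}

Part (a) is, for positive arrays, the separation of margins and dependence that \citet[Proposition 3.1]{GKM25} establish for the $\mathcal I$-projection. Parts (b) and (c) fail for that projection (Example \ref{ex:yule}). In contrast with Theorem \ref{thm:main}, the common copula in (b) may depend on the margins of $\pp$.

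\begin{remark}\label{rem:closed}
If some $r_\ell\ge3$, parts (a) and (b) cannot both extend to arrays with null entries. The proof of Theorem \ref{thm:nogo} exhibits two distinct elements of $\Gamma$ and a grid $g$ such that all their Sklar copulas give the same array on $g$. No map from $\Fs(g)$ onto $\Gamma$ can then satisfy (b). \qed
\end{remark}

\begin{remark}\label{rem:rx2}
For $r\times2$ tables, no $\delta$ is needed. For a polynomial $P$ of degree less than $r$ with $P(0)=0$, let $C_P(u,v)=\int_0^uL\{a(v)+P(x)\}\,dx$, where $a(v)$ is fixed by $C_P(1,v)=v$. Since $a$ is increasing, $C_P$ is a copula. By Lemma \ref{lem:logit} with $M=2$, the map $P\mapsto C_P[g]$ is a bijection onto $\Fs_+(g)$ for every $g$. \qed
\end{remark}

\section{The empirical copula}\label{sec:emp}

Let $\pp_n$ be the array of empirical frequencies of an i.i.d.\ sample of size $n$. As in \citet{GKM25}, empty cells are filled by taking $\widehat\pp_n=(n\pp_n+\qq)/(n+1)$, where $\qq$ is the array with equal entries. For $\sigma>0$ and $\pp\in\Ps_\sigma$, write $\tth_\sigma(\pp)$ for the parameter given by Theorem \ref{thm:main}(b). Arrays are treated as vectors below.

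\begin{theorem}\label{thm:fixed}
Let the sample be drawn from a fixed $\pp\in\Ps_+$. Let $\Phi=\bm\kappa$, or let $\Phi=\tth_\sigma$ for some $\sigma>0$ with $\pp\in\Ps_\sigma$. Almost surely, $\Phi(\widehat\pp_n)$ is defined for all large $n$ and converges to $\Phi(\pp)$. Moreover,
\[
\sqrt n\,\{\Phi(\widehat\pp_n)-\Phi(\pp)\}\ \rightsquigarrow\ \mathcal N\big(\bm0,\,J\{\operatorname{diag}(\pp)-\pp\pp^\top\}J^\top\big),
\]
where $J$ is the derivative of $\Phi$ at $\pp$. The covariance matrix has rank $d_\circ$.
\end{theorem}
\begin{proof} See Appendix \ref{app}. \end{proof}

Now let the table grow with $n$. Suppose that unobserved vectors $\bm U_1,\ldots,\bm U_n$ are drawn independently from an arbitrary copula $C$. We observe only their cells in a grid $g_n$, whose cuts are unknown and whose size depends on $n$. The array $C[g_n]$ may have null entries. Put $\Delta_n=\Delta(C[g_n])$ and $\widehat K_n=K_{\widehat\pp_n}$, and let $C_n$ be the classical empirical copula of the unobserved sample.

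\begin{theorem}\label{thm:process}
\begin{itemize}
\item[(a)] If $\Delta_n\to0$, then $\|\widehat K_n-C_n\|_\infty\le2d\,\Delta_n+o_P(n^{-1/2})$.
\item[(b)] Suppose that $\sqrt n\,\Delta_n\to0$, and that each partial derivative $\dot C_\ell$ exists and is continuous on $\{\bm u\in[0,1]^d:0<u_\ell<1\}$. Then, in $\ell^\infty([0,1]^d)$,
\[
\sqrt n\,(\widehat K_n-C)\ \rightsquigarrow\ \mathbb C,\qquad
\mathbb C(\bm u)=\mathbb B(\bm u)-\sum_{\ell=1}^d\dot C_\ell(\bm u)\,\mathbb B(1,\ldots,1,u_\ell,1,\ldots,1).
\]
Here $\mathbb B$ is the centred Gaussian process with covariance $C(\bm u\wedge\bm v)-C(\bm u)C(\bm v)$, and the $\ell$th term of the sum is zero when $u_\ell\in\{0,1\}$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix \ref{app}. \end{proof}

The same estimator thus has a finite-dimensional Gaussian limit for a fixed positive table, and the limit of the classical empirical copula process for fine tables. No upper bound is placed on the number of cells, and almost all of them may be empty.

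\section{Application: Spearman's $\rho_{\mathrm S}$ for discrete distributions}\label{sec:appl}

Let $d=2$ and $\rho_{\mathrm S}(C)=12\int C-3$. For $\pp\in\Ps_+$ define $\rho(\pp)=\rho_{\mathrm S}(K_\pp)$. This is the correlation coefficient of $\bm\kappa(\pp)$ multiplied by $\{(1-r_1^{-2})(1-r_2^{-2})\}^{1/2}$. Yule's coefficient $\Upsilon$ \citep[Section 5.1]{GKM25} is the correlation coefficient of the $\mathcal I$-projection. Theorems \ref{thm:kappa} and \ref{thm:process} immediately give:

\begin{corollary}\label{cor:rho}
The range of $\rho$ over $\Fs_+(g)$ does not depend on $g$, and $\rho$ vanishes under independence. Every Sklar copula $C$ of $\pp\in\Ps_+$ satisfies $|\rho(\pp)-\rho_{\mathrm S}(C)|\le48\,\Delta(\pp)$. Under the conditions of Theorem \ref{thm:process}(b), $\sqrt n\,\{\rho(\widehat\pp_n)-\rho_{\mathrm S}(C)\}\rightsquigarrow12\int\mathbb C$.
\end{corollary}

\begin{example}\label{ex:yule}
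Let $C$ have density $9/5$ on $[0,\frac12]^2\cup[\frac12,1]^2$ and $1/5$ elsewhere, so that $\rho_{\mathrm S}(C)=0.6$. For each variable, divide $[0,\frac12]$ into $k=\lfloor\sqrt r\rfloor$ equal categories and $[\frac12,1]$ into $r-k$ equal categories. Let $\pp$ be the resulting $r\times r$ array. As $r\to\infty$, we have $\Delta(\pp)\to0$ and so $\rho(\pp)\to0.6$.

The $\mathcal I$-projection of $\pp$ is unique, hence by symmetry constant on each of the four blocks. Its margins are uniform, so the block of size $(r-k)\times(r-k)$ has mass at least $1-2k/r$. The $\mathcal I$-projection therefore converges to the independence copula, and $\Upsilon\to0$, although the discretisation becomes exact in the limit. \qed
\end{example}

\section{Conclusion}\label{sec:ccl}

On finite supports, discreteness does not by itself prevent Sklar's formula from having a unique, margin-free solution in a fixed family. Every positive table has exactly one copula in an explicit family of the minimal dimension $d_\circ$. Smoothness and identifiability under all margins can be added at the cost of an arbitrarily small lower bound on the entries. By Theorem \ref{thm:nogo}, tables with null entries cannot all be included, except in the $2\times2$ case.

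One case between these results is not settled here. Beyond the $r\times2$ tables of Remark \ref{rem:rx2}, we do not know whether a single continuously parameterised family can be identifiable under all margins and also represent every positive table. Nor do we treat the representation of distributions with infinite supports.

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem[Butucea et al.(2026)]{Butucea26} Butucea, C., Delmas, J.-F., Dutfoy, A. and Schoonaert, A. (2026). Csisz\'ar indices and interpolating copulas. arXiv:2603.29884.
\bibitem[Faugeras(2017)]{Faugeras17} Faugeras, O.P. (2017). Inference for copula modeling of discrete data: a cautionary tale and some facts. \emph{Depend. Model.} 5, 121--132.
\bibitem[Fermanian et al.(2004)]{Fermanian04} Fermanian, J.-D., Radulovi\'c, D. and Wegkamp, M. (2004). Weak convergence of empirical copula processes. \emph{Bernoulli} 10, 847--860.
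\bibitem[Geenens(2020)]{Geenens20} Geenens, G. (2020). Copula modeling for discrete random vectors. \emph{Depend. Model.} 8, 417--440.
\bibitem[Geenens(2023)]{Geenens23} Geenens, G. (2023). Towards a universal representation of statistical dependence. arXiv:2302.08151.
\bibitem[Geenens et al.(2025)]{GKM25} Geenens, G., Kojadinovic, I. and Martini, T. (2025). The empirical discrete copula process. arXiv:2506.12316.
\bibitem[Genest and Ne\v slehov\'a(2007)]{Genest07} Genest, C. and Ne\v slehov\'a, J. (2007). A primer on copulas for count data. \emph{ASTIN Bull.} 37, 475--515.
\bibitem[Genest et al.(2014)]{Genest14} Genest, C., Ne\v slehov\'a, J.G. and R\'emillard, B. (2014). On the empirical multilinear copula process for count data. \emph{Bernoulli} 20, 1344--1371.
\bibitem[Karlin and Studden(1966)]{Karlin66} Karlin, S. and Studden, W.J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, New York.
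\bibitem[Kojadinovic and Martini(2024)]{Kojadinovic24} Kojadinovic, I. and Martini, T. (2024). Copula-like inference for discrete bivariate distributions with rectangular supports. \emph{Electron. J. Stat.} 18, 2571--2619.
\bibitem[Krupskii and Joe(2013)]{Krupskii13} Krupskii, P. and Joe, H. (2013). Factor copula models for multivariate data. \emph{J. Multivariate Anal.} 120, 85--101.
\bibitem[Lin(2026)]{Lin26} Lin, Y.-Y. (2026). A Sklar-type decomposition for positive binary distributions and a Gibbs interpretation. arXiv:2610.12805.
\bibitem[McNeil(2021)]{McNeil21} McNeil, A.J. (2021). Modelling volatile time series with v-transforms and copulas. \emph{Risks} 9, 14.
\bibitem[Mikusi\'nski et al.(1992)]{Mikusinski92} Mikusi\'nski, P., Sherwood, H. and Taylor, M.D. (1992). Shuffles of Min. \emph{Stochastica} 13, 61--74.
\bibitem[Nasri and R\'emillard(2023)]{Nasri23} Nasri, B.R. and R\'emillard, B. (2023). Identifiability and inference for copula-based semiparametric models for random vectors with arbitrary marginal distributions. arXiv:2301.13408.
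\bibitem[Plackett(1965)]{Plackett65} Plackett, R.L. (1965). A class of bivariate distributions. \emph{J. Amer. Statist. Assoc.} 60, 516--522.
\bibitem[Segers(2012)]{Segers12} Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. \emph{Bernoulli} 18, 764--782.
\bibitem[Sklar(1959)]{Sklar59} Sklar, A. (1959). Fonctions de r\'epartition \`a $n$ dimensions et leurs marges. \emph{Publ. Inst. Statist. Univ. Paris} 8, 229--231.
\end{thebibliography}}

\appendix
\section{Proofs}\label{app}

\subsection*{Proof of Theorem \ref{thm:nogo}}

For $2\times2$ tables, take Plackett's copulas together with the two Fr\'echet bounds. At each $(u,v)\in(0,1)^2$ they take every value in $[\max(u+v-1,0),\min(u,v)]$ exactly once, as required. For any other size, suppose that a set $\mathcal C$ as in the statement exists.

\emph{Case 1: some $r_\ell\ge3$.} Relabel the variables so that $r_1=\max_\ell r_\ell$. Let $\bm\lambda$ be the comonotone distribution of $(X_2,\ldots,X_d)$ with uniform margins, and $\bm e$ the unit mass at $(1,\ldots,1)$. Then $\bm\lambda-\bm e/r_1$ is non-negative. It has at least two positive entries, because its $X_2$-margin does: either $r_2\ge3$, or $r_2=2<r_1$.

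Let $\bm\gamma\in\Gamma$ have first slice $\bm e/r_1$ along variable $1$, and all other slices equal to $(\bm\lambda-\bm e/r_1)/(r_1-1)$. Exchange a little mass between slices $2$ and $3$ in two of these positive entries, keeping the slice totals. This gives $\bm\gamma'\in\Gamma$, different from $\bm\gamma$, with the same first slice and the same distribution $\bm\lambda$ of $(X_2,\ldots,X_d)$.

Let $g$ have all its interior cuts for variable $1$ in $(0,1/r_1)$, and uniform cuts for the other variables. If $C$ is any Sklar copula of $\bm\gamma$ or of $\bm\gamma'$, the $i$th slice of $C[g]$ is $(u^{(1)}_i-u^{(1)}_{i-1})\bm e$ for $i<r_1$, and the last slice is determined by $\bm\lambda$. The members of $\mathcal C$ that represent $\bm\gamma$ and $\bm\gamma'$ are thus distinct Sklar copulas of one array, a contradiction.

\emph{Case 2: all $r_\ell=2$ and $d\ge3$.} For $\bm u\in(0,1)^d$ with $\sum u_\ell\le1$, consider the array in which the events $\{X_\ell=1\}$ are disjoint and have probabilities $u_\ell$. Let $C^{\bm u}\in\mathcal C$ represent it. If $\bm u'\le\bm u$, then $C^{\bm u}$ also represents the array attached to $\bm u'$, so $C^{\bm u}=C^{\bm u'}$. Any two such vectors have a common lower bound, so all the $C^{\bm u}$ coincide. Each bivariate margin of this copula vanishes on $\{u+v<1\}$, and is therefore countermonotone. This gives $U_2=1-U_1=U_3=1-U_2$ almost surely, which is impossible. \qed

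\subsection*{Proof of Lemma \ref{lem:rational}}

The claim holds for $\ell=0$. Assume it for $\ell-1$, and write $m=m_\ell$, $r=r_\ell$ and $v_j=u_j^{(\ell)}$. Let $\bm t(\cdot)$ be the function \eqref{eq:t} attached to $f_\ell$. Put $h_j=h_{\bm t(v_j)}$ for $j<r$, and $h_r=1$. The $U_l$ are conditionally independent given $Z$, so $\Vs_\ell$ consists of the functions
\[
\frac1{Q_{\ell-1}}\sum_{j=1}^rP_jh_j,\qquad\deg P_j<m.
\]
The weights are positive, so $t_k$ is strictly monotone and maps $(0,1)$ into $(a_{k-1},a_k)$. The $m(r-1)$ numbers $b(t_k(v_j))$, for $k\in[m]$ and $j<r$, are therefore distinct. Put
\[
Q_\ell(z)=Q_{\ell-1}(z)\prod_{j<r}\prod_{k\le m}\{z+b(t_k(v_j))\}.
\]
By \eqref{eq:h}, each element of $\Vs_\ell$ has the form $P/Q_\ell$ with $\deg P\le m-1+m(r-1)=mr-1$. It remains to show that $\dim\Vs_\ell=mr$.

Suppose that $\sum_jP_jh_j$ vanishes on an interval, and hence as a rational function. For $j<r$, the function $h_j$ has $m$ simple poles, none of which is a pole of another $h_{j'}$. So $P_j$ has $m$ zeros, and $P_j=0$. Then $P_r=0$ too. \qed

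\subsection*{Proof of Theorem \ref{thm:main}(b)}

Say that a signed measure $\mu$ on an interval has \emph{at most $k$ sign changes} if $S\mu$ is a non-zero, non-negative measure for some polynomial $S$ of degree at most $k$ with only real zeros. The next lemma is a standard consequence of Laguerre's rule of signs. We include the proof.

\begin{lemma}\label{lem:signs}
Let $\mu$ be a finite signed measure with compact support in $(0,\infty)$ and at most $m-1$ sign changes. Let $F(z)=\int z(z+b)^{-2}\mu(db)$, and let $Q$ be a polynomial positive on $(0,\infty)$. Then $\E\{F(z)P(z)/Q(z)\}\ne0$ for some polynomial $P$ with $\deg P<m$, where $z=e^{Z/\sigma}$.
\end{lemma}

\begin{proof}
Let $\nu$ be a signed measure on $(0,\infty)$ with at most $k$ sign changes and corresponding polynomial $S$. Suppose that its Laplace transform $G$ converges absolutely on $(0,\infty)$. Then $S(-d/dy)G$ is the Laplace transform of $S\nu$, and has no zero. By Rolle's theorem applied to $e^{sy}G(y)$, each factor $d/dy+s$ removes at most one zero. Hence $G$ has at most $k$ positive zeros.

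Apply this to $\mu$, whose transform $G$ is bounded, and then to the measure $yG(y)\,dy$. Since
\[
F(z)=z\int_0^\infty e^{-yz}\,y\,G(y)\,dy,
\]
the function $F$ has at most $m-1$ positive zeros. Take for $P$ the polynomial with simple zeros at the points where $F$ changes sign. Then $FP/Q$ has a constant sign and finitely many zeros.
\end{proof}

\emph{Smoothness.} Let $t_{\ell,k}$ and $\pi_{\ell,k}$ be the functions attached to $f_\ell$. The vector $(W_1,\ldots,W_d)$ has a positive $C^\infty$ density $c$ on $(0,1)^d$. By a change of variables, $C_{\sigma,\tth}$ has density
\[
\sum_{k_1,\ldots,k_d}c\big(t_{1,k_1}(u_1),\ldots,t_{d,k_d}(u_d)\big)\prod_{\ell=1}^d\pi_{\ell,k_\ell}(u_\ell),
\]
which is positive and $C^\infty$. The values of $C_{\sigma,\tth}$ at the nodes of $g$ are expectations of products of functions \eqref{eq:h}, with $z$ in the compact interval $[1,e^{1/\sigma}]$. They are therefore $C^\infty$ in $(\tth,g)$.

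\emph{Injectivity.} An array determines its grid. Suppose then that $C_{\sigma,\tth}[g]=C_{\sigma,\tth'}[g]$ with $\tth\ne\tth'$, and let $\ell$ be the first index with $\tth_\ell\ne\tth'_\ell$. Use the notation $m,r,v_j$ of the previous proof, and mark with a prime the objects attached to $\tth'$.

The functions \eqref{eq:basis} spanning $\Vs_{\ell-1}$ are the same for both parameters. The distribution functions of $(U_1,\ldots,U_\ell)$ agree on the grid. Hence
\begin{equation}\label{eq:orth}
\E\big[\phi(z)\{h_{\bm t(v_j)}(z)-h_{\bm t'(v_j)}(z)\}\big]=0\qquad\text{for all }\phi\in\Vs_{\ell-1},\ j<r.
\end{equation}
Fix $j$ and suppose that $\bm t=\bm t(v_j)$ differs from $\bm t'=\bm t'(v_j)$. By symmetry we may assume $t_1\le t_1'$. The function $\chi=\one_{E(\bm t)}-\one_{E(\bm t')}$ is non-zero on a set of positive length. It vanishes on $[0,t_1]$ and near $1$. On $(t_k,t_{k+1})$, with $t_{m+1}=1$, it is non-negative for even $k$ and non-positive for odd $k$. So it can change sign only at $t_2,\ldots,t_m$.

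Given $Z$, the variable $b(W_\ell)$ has density $b\mapsto z(z+b)^{-2}$. Thus $h_{\bm t}-h_{\bm t'}$ is the function $F$ of Lemma \ref{lem:signs} for the measure with density $\chi\circ b^{-1}$. That lemma and Lemma \ref{lem:rational} contradict \eqref{eq:orth}. Therefore $\bm t(v_j)=\bm t'(v_j)$ for all $j<r$.

Now let $k$ be the first index with $R_k\ne R_k'$. Then $a_{k-1}=a'_{k-1}$, and $\pi_k-\pi_k'=w(\varphi_k-\varphi_k')$ with $w=\prod_{l<k}(1-\varphi_l)>0$. By \eqref{eq:t}, this difference has zero integral over $r-1$ of the intervals $(v_{j-1},v_j)$: the first $r-1$ if $k$ is odd, and the last $r-1$ if $k$ is even. So $R_k-R_k'$ has at least $r-1$ zeros. Its degree is at most $r-2$, as both polynomials are monic. This contradicts $R_k\ne R'_k$.

\emph{Non-singularity of the derivative.} Let $(\dot\tth,\dot g)$ be a direction in which the derivative vanishes, and denote derivatives in that direction by a dot. The margins give $\dot g=0$. Suppose that $\dot\tth\ne0$, and let $\ell$ be the first index with $\dot\tth_\ell\ne0$. For $j<r$ and $t_k=t_k(v_j)$, the function
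\[
\dot h_{\bm t(v_j)}(z)=\sum_{k=1}^m(-1)^{k+1}\,\frac{db}{dt}(t_k)\,\dot t_k\,\frac{z}{\{z+b(t_k)\}^2}
\]
is then orthogonal to $\Vs_{\ell-1}$. A non-zero measure carried by $m$ points has at most $m-1$ sign changes. So Lemmas \ref{lem:signs} and \ref{lem:rational} give $\dot t_k(v_j)=0$ for all $k$ and $j<r$.

If $k$ is the first index with $\dot R_k\ne0$, then $\dot a_{k-1}=0$, and $\dot\pi_k=-w\varphi_k(1-\varphi_k)\dot R_k(x_k)/\sigma$ has zero integral over $r-1$ disjoint intervals. This is impossible, since $\deg\dot R_k\le r-2$.

The map is thus an injective immersion. Both $\R^{d_\circ}\times\Gs$ and $\Ps_+$ have dimension $\prod r_\ell-1$, so it is a diffeomorphism onto an open set. \qed

\subsection*{Proof of Theorem \ref{thm:main}(a)}

Here $\sigma=0$, and sets are identified up to Lebesgue null sets. Fix $\pp\in\Ps_+$.

\emph{Step 1: realising $\pp$ on the unit interval.} We build successive partitions of $[0,1]$, starting with the trivial one. Before stage $\ell$, there are $m=m_\ell$ consecutive intervals $I_1,\ldots,I_m$. They are labelled by the values of $(X_1,\ldots,X_{\ell-1})$, and their lengths are the corresponding probabilities. Write $r=r_\ell$, and let $q_{kj}>0$ be the probability that $(X_1,\ldots,X_{\ell-1})$ takes the value labelling $I_k$ and that $X_\ell=j$.

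Divide $I_k$ into $r$ subintervals of lengths $q_{kj}$, in increasing order of $j$ if $k$ is odd and in decreasing order if $k$ is even. For $j<r$, let $\tau_k(j)$ be the point of $I_k$ between the subintervals $j$ and $j+1$, so that
\begin{equation}\label{eq:tau}
\tau_k(j)=\sum_{l<k}\sum_{i=1}^rq_{li}+
\begin{cases}\sum_{i\le j}q_{ki},&k\text{ odd},\\ \sum_{i>j}q_{ki},&k\text{ even}.\end{cases}
\end{equation}
After stage $d$, the label of the interval containing $Z$ has distribution $\pp$. Its $\ell$th component is at most $j$ exactly when $Z\in E(\bm\tau(j))$.

\emph{Step 2: a criterion.} Write $v_j=\P(X_\ell\le j)$. We claim that $C_{0,\tth}$ is a Sklar copula of $\pp$ if and only if, at every stage $\ell$,
\begin{equation}\label{eq:crit}
\bm t(v_j)=\bm\tau(j)\qquad\text{for all }j<r.
\end{equation}
Sufficiency follows from Step 1. For necessity, suppose that \eqref{eq:crit} holds at the stages before $\ell$. The cells of $(U_1,\ldots,U_{\ell-1})$ are then the events $\{Z\in I_k\}$. The set $E(\bm t(v_j))$ must meet $I_k$ in length $\sum_{i\le j}q_{ki}$, which is strictly between $0$ and the length of $I_k$. So each of the $m$ intervals $I_k$ contains one of the $m$ points $t_i(v_j)$ in its interior, and that point is $t_k(v_j)$. Hence $E(\bm t(v_j))$ meets $I_k$ in an initial segment for odd $k$ and in a final segment for even $k$. Its length gives $t_k(v_j)=\tau_k(j)$.

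\emph{Step 3: existence.} At stage $1$, \eqref{eq:crit} holds trivially. Fix $\ell\ge2$, put $J_j=(v_{j-1},v_j)$, and let $e(k)=r$ for odd $k$ and $e(k)=1$ for even $k$. Form a matrix $(B_{kj})$ from $(q_{kj})$ as follows: for each $k<m$, remove the entry $q_{k,e(k)}$ and add it to position $(k+1,e(k))$. Since $e(k+1)\ne e(k)$, we get $B_{k,e(k)}=0$ for $k<m$, and all other entries are positive. Column $j$ still sums to the length of $J_j$. Comparison of \eqref{eq:t} with \eqref{eq:tau} shows that \eqref{eq:crit} holds as soon as
\begin{equation}\label{eq:B}
\int_{J_j}\pi_k=B_{kj}\qquad\text{for all }k,j.
\end{equation}

We choose $R_1,\ldots,R_{m-1}$ in turn, so that $R_k(x_k(\cdot))$ has one zero in each of the $r-1$ intervals $J_j$ with $j\ne e(k)$. Let $A_k=\{v:R_k(x_k(v))<0\}$. As $R_k$ is monic, $A_k$ misses $J_{e(k)}$. For $j\ne e(k)$, the set $A_k\cap J_j$ is the part of $J_j$ on one side of the zero, and the side depends only on $k$ and $j$. By \eqref{eq:pi}, $\pi_k$ is the indicator of $A_k\setminus\bigcup_{l<k}A_l$.

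Suppose that \eqref{eq:B} holds for the rows $l<k$. Then $J_j\setminus\bigcup_{l<k}A_l$ is an interval of length $\sum_{l\ge k}B_{lj}$. For $j\ne e(k)$ we have $0<B_{kj}<\sum_{l\ge k}B_{lj}$, because $B_{mj}>0$. So there is exactly one position of the zero in $J_j$ for which \eqref{eq:B} holds. It lies inside that interval and is an affine function of $\pp$. For $j=e(k)$, both sides of \eqref{eq:B} vanish. Row $m$ follows from the column sums.

This defines a continuous map $\tth^*:\Ps_+\to\Theta_0$ such that
\begin{equation}\label{eq:section}
C_{0,\tth^*(\pp)}[g(\pp)]=\pp,
\end{equation}
where $\Theta_0$ is the compact set of parameters whose polynomials have all their zeros in $[0,1]$.

\emph{Step 4: uniqueness.} Let $\tth$ satisfy \eqref{eq:crit}, and suppose that $R_1,\ldots,R_{k-1}$ are those of Step 3, with $k<m$. Then $a_{k-1}$ is as in Step 3, so \eqref{eq:t} and \eqref{eq:crit} give $\int_{J_j}\pi_k=B_{kj}$ for $j\ne e(k)$. Since $0<B_{kj}<\sum_{l\ge k}B_{lj}$, the polynomial $R_k(x_k(\cdot))$ changes sign in each of these $r-1$ intervals. It therefore has one zero in each and no other. By Step 3 these zeros are determined, so $\tth=\tth^*(\pp)$.

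\emph{Step 5: null entries.} A monic polynomial has finitely many zeros, so for $\sigma=0$ the weights depend continuously on $\tth$ in $L^1$. Hence $C_{0,\tth}[g]$ is continuous in $\tth$. The set $\{C_{0,\tth}[g]:\tth\in\Theta_0\}$ is thus closed. It contains $\Fs_+(g)$, and so contains its closure $\Fs(g)$. \qed

\subsection*{Proof of Theorem \ref{thm:main}(c)}

We first show that $C_{\sigma,\tth}\to C_{0,\tth}$ as $\sigma\to0$, uniformly on $[0,1]^d$ and in $\tth\in\Theta_0$. Let $R$ be monic of degree $r-1$ with all its zeros in $[0,1]$, and let $\eta>0$. Then $|R|\ge\eta^{r-1}$ outside a set of length at most $2(r-1)\eta$, so
\[
\int_0^1\big|L(-R/\sigma)-\one\{R<0\}\big|\le2(r-1)\eta+\exp(-\eta^{r-1}/\sigma).
\]
By \eqref{eq:pi} and \eqref{eq:t}, the functions $t^\sigma_{\ell,k}$ converge to $t^0_{\ell,k}$, uniformly in their argument and in $\tth\in\Theta_0$. Also $W_\ell\to Z$ almost surely, and $Z$ is uniform, so
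\[
\omega(\sigma):=\sup_t\P(\one\{W_1\le t\}\ne\one\{Z\le t\})\to0.
\]
Membership of $E(\bm t)$ is decided by comparisons with the $t_k$. Therefore
\[
\|C_{\sigma,\tth}-C_{0,\tth}\|_\infty\le\sum_{\ell=1}^d\sum_{k=1}^{m_\ell}\big\{\omega(\sigma)+\|t^\sigma_{\ell,k}-t^0_{\ell,k}\|_\infty\big\},
\]
which proves the claim.

By \eqref{eq:section}, we may now choose $\sigma_\delta$ such that, for $0<\sigma\le\sigma_\delta$,
\[
\big\|C_{\sigma,\tth^*(\qq)}[g(\qq)]-\qq\big\|_\infty\le\delta/2\qquad\text{for all }\qq\in\Ps_+.
\]
Let $\pp$ have all entries at least $\delta$, and put $g=g(\pp)$. The set $\mathcal B=\{\qq\in\Fs(g):\|\qq-\pp\|_\infty\le\delta/2\}$ is compact, convex and contained in $\Ps_+$. The map
\[
\qq\longmapsto\pp+\qq-C_{\sigma,\tth^*(\qq)}[g]
\]
is continuous and sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $\qq$, and then $C_{\sigma,\tth^*(\qq)}[g]=\pp$. \qed

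\subsection*{Proof of Theorem \ref{thm:kappa}}

\begin{lemma}\label{lem:logit}
Fix $M\ge2$ and cuts $0=u_0<\cdots<u_r=1$. For polynomials $P_1,\ldots,P_{M-1}$ of degree less than $r$, define $\psi_j$ by \eqref{eq:psi}. Then $(P_1,\ldots,P_{M-1})\mapsto\big(\int_{u_{i-1}}^{u_i}\psi_j\big)_{i,j}$ is a diffeomorphism onto the set of positive $(r\times M)$-matrices with row sums $u_i-u_{i-1}$.
\end{lemma}

\begin{proof}
Let $w$ be continuous and positive on $[0,1]$. Consider the map sending a polynomial $P$ of degree less than $r$ to the vector in $(0,1)^r$ with components $\int_{u_{i-1}}^{u_i}wL(P)\big/\int_{u_{i-1}}^{u_i}w$. If two polynomials have the same image, their difference vanishes somewhere in each of the $r$ open intervals, so they are equal. The same argument shows that the derivative is non-singular.

The map is also proper. Indeed, if $\|P_n\|\to\infty$, then $P_n/\|P_n\|\to P\ne0$ along a subsequence. One of the $r$ open intervals contains no zero of $P$, and the corresponding component tends to $0$ or $1$. The image is thus open and closed in $(0,1)^r$, and the map is a diffeomorphism onto $(0,1)^r$.

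Apply this for $j=1,\ldots,M-1$ in turn, with $w=\prod_{l<j}\{1-L(P_l)\}$. At step $j$, the required vector has components $p_{ij}/\sum_{l\ge j}p_{il}\in(0,1)$. The full map is therefore bijective, and its derivative is block triangular with non-singular diagonal blocks.
\end{proof}

By the implicit function theorem, the solution of \eqref{eq:fit} is $C^\infty$ in $\pp$. The column sums $\int_0^1\psi_j$ do not depend on the cuts, so $T_\ell$ leaves the joint distribution of the other variables unchanged. Apply Lemma \ref{lem:logit} to the original cuts and to the uniform ones. It shows that $T_\ell$ is a diffeomorphism from $\Fs_+(g)$ onto $\Fs_+(g')$, where $g'$ is $g$ with its $\ell$th set of cuts made uniform. It is the identity if $g'=g$. If $X_\ell$ is independent of the other variables, the $P_j$ are constant and this independence is preserved. This proves (a) and the assertions preceding it.

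For (b), draw $\bm X^0$ from $\pp$ and define $\bm X^1,\ldots,\bm X^d$ recursively. Suppose that $\bm X^{\ell-1}$ has distribution $T_{\ell-1}\cdots T_1\pp$, and let $\psi_j$ and $p_{ij}$ refer to this array and to variable $\ell$. Given the past, suppose that $X^{\ell-1}_\ell=i$ and that the other components have joint value $j$. Draw $V_\ell$ with density $\psi_j/p_{ij}$ on $(u^{(\ell)}_{i-1},u^{(\ell)}_i]$. Form $\bm X^\ell$ by replacing the $\ell$th component with $\lceil r_\ell V_\ell\rceil$.

Then $V_\ell$ has density $\sum_j\psi_j=1$, and $\bm X^\ell$ has distribution $T_\ell\cdots T_1\pp$. The $\ell$th component is changed only at step $\ell$. So $(V_1,\ldots,V_d)$ lies in the cell $\bm X^0$ of $g(\pp)$ and in the cell $\bm X^d$ of $g^\circ$. Its distribution function is a Sklar copula of both $\pp$ and $\bm\kappa(\pp)$.

For (c), we use the following fact.
\begin{itemize}
\item[$(\ast)$] If two copulas differ by at most $\eta$ at the nodes of a grid whose spacings are at most $\Delta$, then they differ by at most $\eta+d\Delta$ everywhere.
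\end{itemize}
Indeed, on each cell both copulas exceed their values at the lower corner by an amount in $[0,d\Delta]$. The common copula of (b) agrees with $C$ on $g(\pp)$ and with $K_\pp$ on $g^\circ$. Since $1/r_\ell\le\Delta(\pp)$, two applications of $(\ast)$ give (c). \qed

\subsection*{Proof of Theorem \ref{thm:fixed}}

We have $\|\widehat\pp_n-\pp_n\|_\infty\le1/(n+1)$. Hence $\widehat\pp_n\to\pp$ almost surely, and $\sqrt n(\widehat\pp_n-\pp)$ is asymptotically centred normal with covariance $\operatorname{diag}(\pp)-\pp\pp^\top$. This matrix is non-degenerate on the tangent space of $\Ps_+$. By Theorems \ref{thm:main}(b) and \ref{thm:kappa}(a), $\Phi$ is $C^\infty$ in a neighbourhood of $\pp$ and its derivative has rank $d_\circ$. The result follows by continuity and the delta method. \qed

\subsection*{Proof of Theorem \ref{thm:process}}

Let $(s_{k1},\ldots,s_{kd})$ be the vector of componentwise ranks of $\bm U_k$. Let $B_n$ be the copula that spreads mass $1/n$ uniformly on each cube $\prod_\ell((s_{k\ell}-1)/n,s_{k\ell}/n]$. Then $\|B_n-C_n\|_\infty\le d/n$. Evaluated at the marginal cumulative frequencies of $\pp_n$, the copula $B_n$ gives the joint cumulative frequencies of $\pp_n$.

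All cumulative frequencies of $\widehat\pp_n$ are within $1/(n+1)$ of those of $\pp_n$. So at the nodes of $g(\widehat\pp_n)$, the copula $B_n$ is within $(d+1)/(n+1)$ of any Sklar copula of $\widehat\pp_n$. Take the one given by Theorem \ref{thm:kappa}(b), and apply $(\ast)$ twice. This yields
\[
\|\widehat K_n-C_n\|_\infty\le2d\,\Delta(\widehat\pp_n)+\frac{2d+1}{n}.
\]
Each marginal frequency of $\pp_n$ differs from its expectation by $n^{-1/2}$ times an increment of a uniform empirical process, over an interval of length at most $\Delta_n$. These $d$ processes are asymptotically equicontinuous. Hence $\Delta(\widehat\pp_n)\le\Delta_n+o_P(n^{-1/2})$, which proves (a).

Under the stated condition on the partial derivatives, $\sqrt n(C_n-C)\rightsquigarrow\mathbb C$ in $\ell^\infty([0,1]^d)$ by \citet[Proposition 3.1]{Segers12}. Together with (a), this proves (b). \qed

\end{document}
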